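# Error Exponents of Variable-Length Secret Key Agreement up to Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two parties observe $n$ samples of a finite memoryless source with mutual information $I$, and generate a randomly-stopped secret key of expected length $nR$ by public discussion. We study the best exponent $E(R)$ of the error probability. Verification by hashing gives $E(R)\ge I-R$, which vanishes at capacity. We show that for every source with $I>0$, the exponent stays bounded away from zero as $R\uparrow I$. For sources of full support, we prove two converse bounds that allow any number of rounds, and we match them in three regimes. For weakly dependent sources with bounded information density, we find $E(R)$ at all rates up to a factor tending to one. In the very noisy limit it is $(\sqrt I+\sqrt{I-R})^2$. For the $q$-ary symmetric source with fixed error probability $p<1/3$ and large $q$, we find $E(R)$ exactly on an interval of length $\Theta(\log q)$. For fixed $p\ge1/3$, we find it within $o(1)$ as $q\to\infty$, on an interval of length $\Theta(\log q)$ that ends at capacity.

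## I. Introduction

Suppose that Alice and Bob observe the two components of $n$ i.i.d. copies of $(X,Y)$ and can talk over a public channel. The largest rate of a secret key they can generate is $I:=I(X;Y)$ [2], [3]. A fixed-length key with small error generally falls short of $nI$ by order $\sqrt n$ bits [4]. Li and Anantharam [5] reduced the shortfall to $O(\log n)$ by letting the length vary. Zhou and Li [1] then introduced randomly-stopped keys, and achieved error probability $\epsilon$ with average length
$$nI-2\log(nI+1)-\log\lceil1/\epsilon\rceil-9.04 .$$
The term $\log\lceil1/\epsilon\rceil$ is the length of a hash published to check that the keys agree. It is the dominant loss when $\epsilon$ is exponentially small. The converse in [1] does not involve $\epsilon$, so it leaves open how much key must be given up for reliability.

In this paper, we study this question through the reliability function $E(R)$, the best exponent of $\epsilon$ at key rate $R$. The bound above gives $E(R)\ge I-R$. One might expect $E(R)$ to vanish at capacity, as it does for channels of full support even with feedback and variable length [6]. We show that it does not, and we determine it in several regimes. All alphabets are finite.

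- For every source with $I>0$, we have $\lim_{R\uparrow I}E(R)>0$ (Theorem 6).
- For every source of full support, $E(R)$ is at most a single-letter function $E^\star(R)$ (Proposition 2). At capacity, $E^\star$ equals the lautum information $L:=D(P_XP_Y\|P_{XY})$ of [7].
- If the information density stays bounded and $\max_y\|P_{X|Y=y}-P_X\|_1\to0$, then $E(R)/E^\star(R)\to1$ uniformly over $0<R<I$. If the information density tends to zero uniformly, then $E(R)\sim(\sqrt I+\sqrt{I-R})^2$ (Theorem 7).
- For the $q$-ary symmetric source with fixed error probability $p$ and large $q$, we have $E(R)\le I-R+\Lambda_q$ above an explicit rate, with an explicit constant $\Lambda_q$. For $p<1/3$, equality holds on an interval of length $\Theta(\log q)$. For $p\ge1/3$, equality holds within $o(1)$ all the way to capacity (Theorem 9).

To illustrate the idea, let $X$ be a fair bit and let $Y$ differ from it with probability $p<1/2$. Equivalently, $Y$ is a fresh coin flip with probability $2p$, and a copy of $X$ otherwise. Alice sends a Slepian–Wolf bin index, and Bob decodes her sequence. He can now sample the set of positions that were coin flips. He publishes this set together with his bits on it.

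If he decoded correctly, this message is independent of Alice's sequence and costs no key. Alice then sees disagreement in about half of the published positions. If he decoded an unrelated member of the bin, she sees disagreement in only about a fraction $p$ of them. This test yields the exponent $p\log\frac1{4p(1-p)}$ at no cost in rate.

Two calculations are deferred to the appendices.

### Other Previous Works

Achievable exponents for fixed-length keys were given in [8]. Forney's erasure decoding [9] was adapted to Slepian–Wolf coding by Merhav [10]. To our knowledge, no published scheme has a positive exponent at capacity for a source of full support.

Our scheme combines multi-round binning, as in [11], with a confirmation phase in the spirit of [12]. The message in the example is the noise variable of the functional representation lemma [13].

On the converse side, running a protocol on independent inputs is a method of Tyagi and Watanabe [14]. The associated divergence was related to the loss of mutual information in [15]. Cross ratios of the source, which appear in Lemma 1, were used in [16] to study when key rates are positive. Proposition 3 uses vector representations in the manner of Lovász [17], with an Elias-type argument. These two tools were combined for distance bounds by Dalai [18]. A variant of lautum information arises in zero-rate channel coding exponents [19].

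### Notations

Logarithms are binary unless written $\ln$. We write $h$ for the binary entropy and $d(\cdot\|\cdot)$ for the binary divergence. The marginals $P_X,P_Y$ are positive, and the source has *full support* if $P_{XY}$ is positive. The information density is
$$\imath(x;y):=\log\frac{P_{XY}(x,y)}{P_X(x)P_Y(y)}.$$
Bold letters are sequences of length $n$. A sequence is $\eta$-typical for $P$ if its type $\hat P$ satisfies $|\hat P-P|\le\eta P$ pointwise [13].

## II. Reliability of Randomly-Stopped Secret Keys

We use the model of [1]. A random $K\in\{0,1\}^*$ is *randomly stopped* if each bit is fair, given that it exists and given the earlier bits. Alice and Bob have private randomness and exchange discrete public messages for a finite, possibly random, number of rounds. The transcript is $W$, and their outputs are $K_A,K_B$.

A scheme *achieves* $(\epsilon,\ell)$ if there is a jointly distributed $K$, randomly stopped conditionally on every value of $W$, such that the event $\mathcal A:=\{K_A=K_B=K\}$ satisfies
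$$\mathbb P(\mathcal A)\ge1-\epsilon,\qquad \mathbb E\big[|K|\mathbf 1_{\mathcal A}\big]\ge\ell .$$
For $0<R<I$, define
$$E(R):=\sup\ \liminf_{n\to\infty}\frac1n\log\frac1{\epsilon_n}.$$
The supremum is over sequences of schemes for $P_{XY}^n$ that achieve $(\epsilon_n,\ell_n)$ with $\liminf\ell_n/n\ge R$.

We use three known facts.

- **(F1)** $\mathbb P(K=k\mid W)\le2^{-|k|}$ [1, proof of Proposition 3].
- **(F2)** From a discrete $M$, one can generate a message $W'$ and a function $K$ of $(M,W')$ that is randomly stopped given $W'$, with $\mathbb E|K|\ge H(M)-2$ [1, Theorem 6].
- **(F3)** By the rectangle property of protocols, there are nonnegative functions $f_{wk},g_{wk}$ such that
$$\mathbb P(W=w,K_A=k,K_B=k'\mid x,y)=f_{wk}(x)g_{wk'}(y).$$

For the rest of this section, the source has full support. For $\omega=(x,y)$ and $\omega'=(x',y')$, let
$$\kappa(\omega,\omega'):=\sqrt{\frac{P_{XY}(x,y')P_{XY}(x',y)}{P_{XY}(x,y)P_{XY}(x',y')}} .$$
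Write $\Omega=(X,Y)$. Primes on random variables and events denote a second copy of the whole experiment, drawn independently given $W$. Let $\bar P$ be the law of the protocol when its inputs have law $P_XP_Y$.

Both converse bounds rest on the following one-shot lemma. Its second part says that two successful runs with the same transcript and different keys can be crossed to give a failed run.

**Lemma 1.** Consider a scheme achieving $(\epsilon,\ell)$.

(a) If $\imath\le\beta$ everywhere, then $\mathbb E[2^{|K|/2}\mathbf 1_{\mathcal A}]\le2^{\beta/2}$.

(b) For any $l\ge0$ and any event $\mathcal G\subseteq\mathcal A\cap\{|K|\ge l\}$,
$$\epsilon\ \ge\ 2^l\,\mathbb E\big[\kappa(\Omega,\Omega')\,\mathbf 1\{\mathcal G\cap\mathcal G',\,K\ne K'\}\big].$$

*Proof.* (a) Let $F_{wk}=\mathbb Ef_{wk}(X)$ and $G_{wk}=\mathbb Eg_{wk}(Y)$, so that $\bar P(w)=\sum_kF_{wk}\sum_kG_{wk}$. The probability $\mathbb P(W=w,K=k,\mathcal A)$ is at most $2^{-|k|}P_W(w)$ by (F1), and at most $2^\beta F_{wk}G_{wk}$ by (F3). Taking the geometric mean and applying Cauchy–Schwarz twice,
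$$2^{-\beta/2}\,\mathbb E[2^{|K|/2}\mathbf 1_{\mathcal A}]\le\sum_{w,k}\sqrt{P_W(w)F_{wk}G_{wk}}\le\sum_w\sqrt{P_W(w)\bar P(w)}\le1 .$$

(b) Condition on $W=w$, and absorb $1/P_W(w)$ into $f$. Let
$$e_{kk'}=\mathbb P(K_A=k,K_B=k'\mid w),\qquad\mu_k(\omega)=\mathbb P(\Omega=\omega,K=k,\mathcal G\mid w).$$
Then $\mu_k(x,y)\le P_{XY}(x,y)f_{wk}(x)g_{wk}(y)$, and $\mu_k$ has total mass at most $2^{-l}$. Expanding both factors by (F3) and applying Cauchy–Schwarz,
$$e_{kk'}e_{k'k}\ge\sum_{\omega,\omega'}\mu_k(\omega)\mu_{k'}(\omega')\kappa(\omega,\omega')^2\ge2^{2l}\Big(\sum_{\omega,\omega'}\mu_k(\omega)\mu_{k'}(\omega')\kappa(\omega,\omega')\Big)^2 .$$
Now use $(e_{kk'}+e_{k'k})/2\ge\sqrt{e_{kk'}e_{k'k}}$, sum over $k\ne k'$, and average over $w$. ∎

We apply the lemma to a sequence of schemes of rate $R$, writing $\kappa_n$ and $\imath_n$ for the $n$-letter quantities. Fix a small $\eta>0$ and let $l=n(R-\eta)$. Let $\mathcal G$ be the event that $\mathcal A$ holds, $|K|\ge l$, and $\boldsymbol\Omega$ is $\eta$-typical. With $\beta=\max\imath$, part (a) gives
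$$\ell_n\le l+n\beta\,\mathbb P(\mathcal A,|K|\ge l)+O(1).$$
Hence $\liminf\mathbb P(\mathcal G)\ge\eta/\beta$, and $\zeta:=\mathbb P(\mathcal G\cap\mathcal G')\ge\mathbb P(\mathcal G)^2$ is bounded away from zero.

Let $\mathbb Q$ be the law of the two copies conditioned on $\mathcal G\cap\mathcal G'$. Under $\mathbb Q$ they are still i.i.d. given $W$. By (F1) and part (b),
$$\mathbb Q(K=K')\le2^{-l}/\zeta,\qquad\epsilon_n\ge2^l\zeta\,\mathbb E_{\mathbb Q}\big[\kappa_n\mathbf 1\{K\ne K'\}\big].\tag{1}$$

**Proposition 2.** For a source of full support and $0<R<I$,
$$E(R)\le E^\star(R):=I-R+\max_S\mathbb E_S[-\imath],$$
where $S$ ranges over the couplings of $P_X$ and $P_Y$ with $D(S\|P_XP_Y)\le I-R$.

*Proof.* Let $S_n$ be the law of $(\mathbf X,\mathbf Y')$ under $\mathbb Q$. By symmetry and typicality,
$$\mathbb E_{\mathbb Q}\log\kappa_n=\mathbb E_{S_n}\imath_n-n(I+O(\eta)).$$
Since $|\log\kappa_n|=O(n)$, conditioning on $K\ne K'$ changes this expectation by $o(1)$. Jensen's inequality in (1) therefore gives
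$$\log(1/\epsilon_n)\le n(I-R+O(\eta))-\mathbb E_{S_n}\imath_n+O(1).\tag{2}$$

Let $A=(\mathbf X,K_A)$ and $B=(\mathbf Y,K_B)$. They are independent given $W$ under $\bar P$. By data processing and the chain rule,
$$D(S_n\|P_X^nP_Y^n)\le D(\mathbb Q_{AB'W}\|\bar P_{ABW})=D(\mathbb Q_{ABW}\|\bar P_{ABW})-I_{\mathbb Q}(A;B|W).$$
The first term on the right is at most $n(I+O(\eta))-\log\zeta$, because $\mathbb Q_{ABW}\le2^{\imath_n}\bar P_{ABW}/\zeta$. For the second term, Jensen's inequality and (1) give
$$I_{\mathbb Q}(A;B|W)\ge H_{\mathbb Q}(K|W)\ge-\log\mathbb Q(K=K')\ge l+\log\zeta .$$

Let $\bar S$ be the average of the $n$ single-letter marginals of $S_n$. By superadditivity and convexity,
$$D(\bar S\|P_XP_Y)\le I-R+O(\eta)+o(1).$$
The marginals of $\bar S$ are within $O(\eta)$ of $P_X$ and $P_Y$, and $\mathbb E_{S_n}\imath_n=n\mathbb E_{\bar S}\imath$. Let $n\to\infty$ and then $\eta\to0$ in (2), along subsequences on which $\bar S$ converges. ∎

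Proposition 2 accounts only for typical pairs of runs. The next bound also accounts for rare pairs that are unusually easy to confuse.

A *representation* consists of nonzero vectors $\phi_\omega\in[0,\infty)^{\mathcal V}$, with $\mathcal V$ finite, and a unit vector $\phi_*$ with positive entries, such that
$$\langle\phi_\omega,\phi_{\omega'}\rangle\le\kappa(\omega,\omega')\quad\text{for all }\omega,\omega'.\tag{3}$$
Put
$$c(\omega)=\langle\phi_\omega,\phi_*\rangle,\qquad T(v|\omega)=\frac{\phi_\omega(v)\phi_*(v)}{c(\omega)},\qquad T_*(v)=\phi_*(v)^2,$$
and let $R_\phi=\mathbb E\,D(T(\cdot|\Omega)\|T_*)$.

**Proposition 3.** For a source of full support, any representation, and $R_\phi<R<I$,
$$E(R)\le-2\,\mathbb E\log c(\Omega)-R .$$

*Proof.* Choose $\eta$ and $R'$ with $(1+\eta)R_\phi<R'<R-\eta$. Let $\tilde T(\mathbf v|\boldsymbol\omega)$ equal $T^n(\mathbf v|\boldsymbol\omega)$ when this is at most $2^{nR'}T_*^n(\mathbf v)$, and zero otherwise. By Chebyshev's inequality, $\tilde T(\cdot|\boldsymbol\omega)$ has mass at least $1/2$ for all typical $\boldsymbol\omega$ when $n$ is large. Define
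$$J(\boldsymbol\omega,\boldsymbol\omega'):=\sum_{\mathbf v}\frac{\tilde T(\mathbf v|\boldsymbol\omega)\tilde T(\mathbf v|\boldsymbol\omega')}{T_*^n(\mathbf v)}\le2^{nR'} .$$
Multiplying (3) over the coordinates gives $\kappa_n\ge J\prod_ic(\omega_i)c(\omega_i')$. Since the copies are i.i.d. given $W$, Cauchy–Schwarz gives
$$\mathbb E_{\mathbb Q}[J\mid W]=\sum_{\mathbf v}\frac{\mathbb E_{\mathbb Q}[\tilde T(\mathbf v|\boldsymbol\Omega)\mid W]^2}{T_*^n(\mathbf v)}\ge\frac14 .$$
The event $K=K'$ contributes at most $2^{nR'-l}/\zeta=o(1)$ to $\mathbb E_{\mathbb Q}J$. By (1) and typicality, for large $n$,
$$\epsilon_n\ge\tfrac{\zeta}{8}\,2^{\,l+2n(\mathbb E\log c(\Omega)-O(\eta))}.$$
Letting $\eta\to0$ completes the proof. ∎

In the following sections, we construct a scheme for general sources, and then compare it with these bounds for weakly correlated sources and for symmetric sources on large alphabets.

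## III. General Randomness Model

Full support is not assumed in this section. The scheme is specified by two single-letter objects.

The first is a *conversation* $C=(C_1,\dots,C_t)$. Here $C_j$ is a function of $(X,C^{j-1})$ for odd $j$, and of $(Y,C^{j-1})$ for even $j$. We require $X$ and $Y$ to be independent given $C$. The parties' views are $A=(X,C)$ and $B=(Y,C)$. Let $S_j$ denote the listener's source symbol together with $C^{j-1}$.

The second is a finite-valued *test message* $U=(U_A,U_B)$. It is drawn from a kernel $P(u_A|a)P(u_B|b,u_A)$ that is defined for all arguments. The conversation will be conveyed by binning and turned into the key. The test message will be sent in the clear.

A decoding error leaves the listener with a plausible but unrelated message. We model this by a law $P^{(j)}$ on $(A,B,U)$, in which the two views may contain different versions of $C$. Draw $(X,Y)\sim P_{XY}$, and deliver the first $j-1$ messages correctly. In each round $i\ge j$, the speaker computes $C_i$ from their own view, while the listener draws a guess from $P_{C_i|S_i}$ using their own view. Finally, draw $U$ from the two views. Let
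$$\Delta_j:=\min\big\{D(Q\|P^{(j)}):\ Q_{AU}=P_{AU},\ Q_{BU}=P_{BU}\big\}.$$
This is the exponent of the probability that neither party notices the guessing.

**Theorem 4.** For any such $C$ and $U$, and $0<R<I-I(C;U)$,
$$E(R)\ge I-I(C;U)-R+\min_j\Delta_j .$$
Moreover, with the same constraints on $Q$,
$$\Delta_1=I(C;U)+\min_Q\big\{I_Q(A;B|U)-\mathbb E_Q\imath(X;Y)\big\}.\tag{4}$$

*Proof.* Let $H_j=H(C_j|S_j)$. Then $\sum_jH_j=H(C|X)+H(C|Y)$, so
$$H(C)-\sum_jH_j=I(X;Y)-I(X;Y|C)=I.\tag{5}$$
Take $\eta>0$ small enough that
$$\rho:=I-I(C;U)-R-\eta\Big(t+\sum_jH_j\Big)>0 .$$
Set $r_j=(1+\eta)H_j+\eta+\rho\mathbf 1\{j=t\}$. Let $F_1,\dots,F_t$ be independent uniformly random functions, where $F_j$ maps $(\mathbf c_1,\dots,\mathbf c_j)$ to one of $\lceil2^{nr_j}\rceil$ bins.

*The scheme.* In round $j$, the speaker computes $\mathbf c_j$ and sends $F_j$ of their version of $(\mathbf c_1,\dots,\mathbf c_j)$. The listener looks for a unique $\mathbf c_j$ that is typical with their own view and produces the same bin, and aborts if there is no unique choice. After round $t$, the parties generate and exchange $\mathbf U$ letter by letter. Alice aborts unless $(\mathbf A,\mathbf U)$ is typical, and Bob aborts unless $(\mathbf B,\mathbf U)$ is typical. Aborts are announced and result in empty keys.

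*Error probability.* There are at most $2^{n(1+\eta)H_j}$ typical candidates in round $j$. Hence the probability of an abort or a wrong decoding tends to zero.

Let $\mathcal E$ be the event that nobody aborts and the two versions of $\mathbf C$ differ. Fix typical views $\mathbf a,\mathbf b$ whose conversations first differ in round $j$. By induction, their first $j-1$ messages are the correct ones. These views can occur only if all of $F_j,\dots,F_t$ collide. Given $(\mathbf x,\mathbf y)$, this has probability at most $\prod_{i\ge j}2^{-nr_i}$.

Under $(P^{(j)})^n$, the same views have conditional probability at least $\prod_{i\ge j}2^{-n(1+\eta)H_i}$, by typicality. Therefore
$$\mathbb P(\mathcal E)\le2^{-n\rho}\sum_j(P^{(j)})^n\big((\mathbf A,\mathbf U)\text{ and }(\mathbf B,\mathbf U)\text{ are typical}\big).$$
By Sanov's bound, the $j$-th summand is at most $2^{-n\Delta_j(\eta)+o(n)}$, where $\Delta_j(\eta)$ is the minimum with the constraints relaxed to $\eta$-typicality. By compactness and lower semicontinuity, $\Delta_j(\eta)\to\Delta_j$ as $\eta\to0$.

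By Markov's inequality, we can fix the functions $F_j$ so that $\mathbb P(\mathcal E)$ and the probability of an abort or a wrong decoding are both at most three times their averages.

*Key length.* Let $W_0$ be the discussion so far. Let $M$ be Alice's version of $\mathbf C$, or a constant after an abort. With probability $1-o(1)$, the pair $(M,W_0)$ coincides with that of an ideal run, in which all messages are delivered correctly and nobody aborts. Both pairs take $2^{O(n)}$ values. By Fano's inequality and (5),
$$H(M|W_0)\ge nH(C|U)-n\sum_jr_j-o(n)=nR-o(n).$$

Alice applies (F2) to the law of $M$ given $W_0$ and outputs $K_A=K$. Bob applies the same function, extended arbitrarily, to his version of $\mathbf C$. Their keys agree outside $\mathcal E$.

Given the transcript, $K$ takes at most $2^{bn}$ values for some constant integer $b$. So (F1) gives $\mathbb P(|K|\ge bn+i)\le2^{-i}$, and hence $\mathbb E[|K|\mathbf 1_{\mathcal E}]\le bn\,\mathbb P(\mathcal E)+1=o(n)$. The scheme thus has rate $R$. Letting $\eta\to0$ proves the first claim.

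*Proof of (4).* We have
$$P^{(1)}(a,b,u)=2^{\imath(x;y)}P_A(a)P_B(b)P(u_A|a)P(u_B|b,u_A).$$
The expected logarithms of the last four factors depend only on $Q_{AU}$ and $Q_{BU}$. Expanding the divergence therefore gives
$$D(Q\|P^{(1)})=I_Q(A;B|U)-\mathbb E_Q\imath+I(A;B)-I(A;B|U).$$
Under the true law, $A$ and $B$ are independent given $C$, and by the product form of the kernel also given $(C,U)$. So the last difference equals $H(C)-H(C|U)$. ∎

In this scheme Alice's key is exactly the ideal key, so disagreement is the only source of error.

Taking $t=1$, $C=X$ and $U_A$ constant allows Bob to generate any $U$. With $I_Q(A;B|U)\ge I_Q(X;Y|U)$ in (4), we obtain the following.

**Corollary 5.** For any finite-valued $P_{U|XY}$ and $0<R<I-I(X;U)$, we have $E(R)\ge I-R+G(U)$, where
$$G(U):=\min\big\{I_Q(X;Y|U)-\mathbb E_Q\imath:\ Q_{XU}=P_{XU},\ Q_{YU}=P_{YU}\big\}.$$

In the example of Section I, the message $U$ is independent of $X$. The coin-flip positions contribute $2p\,d(\frac12\|p)=p\log\frac1{4p(1-p)}$ to $G(U)$, and the other positions contribute a divergence, which is nonnegative. We now show that the exponent at capacity is positive for every source.

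**Theorem 6.** For every finite source with $I>0$, we have $\lim_{R\uparrow I}E(R)>0$. If the source has full support, this limit is at most $L<\infty$.

*Proof.* The limit exists since $E$ is nonincreasing. The upper bound follows from Proposition 2. For the lower bound, consider the singular values of the operator $g\mapsto\mathbb E[g(Y)|X]$.

Suppose first that some singular value $\sigma$ lies in $(0,1)$. Take nonzero $f,g$ with $\mathbb E[g(Y)|X]=\sigma f(X)$ and $\mathbb E[f(X)|Y]=\sigma g(Y)$. For small $\theta>0$, define $U\in\{\pm1\}$ by
$$\mathbb E[U|X,Y]=\theta\big(g(Y)-\sigma f(X)\big).$$
Then $U$ is independent of $X$, and so $G(U)=\min_QD(Q\|P_{X|Y}P_{YU})$. Under $P_{X|Y}P_{YU}$, the conditional mean of $U$ given $X$ is $\theta\sigma(1-\sigma^2)f(X)$, which is not identically zero. This law therefore violates the constraint $Q_{XU}=P_{XU}$. Hence $G(U)>0$, and Corollary 5 applies for all $R<I$.

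Otherwise all singular values are $0$ or $1$. The singular functions for the value $1$ are the functions of the common part $M$ of $X$ and $Y$ [20]. The singular value expansion of $2^{\imath}$ then shows that $X$ and $Y$ are independent given $M$, so $H(M)=I$. Applying (F2) to $\mathbf M$ gives rate $I$ with zero error. ∎

## IV. Weakly Correlated Randomness Model

We now consider sources in which one sample of $Y$ says little about $X$. These include very noisy sources. They also include sparse coincidence sources, where $X,Y$ are bits with $P_X(1)=P_Y(1)=\alpha\to0$ and $P_{XY}(1,1)=c\alpha^2$ for a fixed positive $c\ne1$.

**Theorem 7.** For all $\beta,\varepsilon>0$ there is $\tau>0$, independent of the alphabets, such that the following hold for every finite source and all $0<R<I$.

(a) If $|\imath|\le\beta$ and $\max_y\|P_{X|Y=y}-P_X\|_1\le\tau$, then
$$(1-\varepsilon)E^\star(R)\le E(R)\le E^\star(R).$$

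(b) If $|\imath|\le\tau$, then
$$\left|\frac{E(R)}{(\sqrt I+\sqrt{I-R})^2}-1\right|\le\varepsilon .$$

In particular, in this limit the lautum information is the error exponent at capacity. The test message in the proof is a slightly edited copy of $Y$. At capacity, the edits make it independent of $X$. Below capacity, they reverse its correlation with $X$.

*Proof.* Both claims are unaffected by the unit of information, so we use nats. Let $\psi=e^{\imath}-1$, and let $\mathbb E_0$ denote expectation under $P_XP_Y$. The function $\psi$ has mean zero in each argument. Put
$$v_x=\mathbb E_0\psi(x,Y)^2,\qquad v^y=\mathbb E_0\psi(X,y)^2,\qquad v=\mathbb E_0\psi^2,\qquad\delta=I-R .$$
The quantities
$$I=\mathbb E_0[(1+\psi)\ln(1+\psi)-\psi],\qquad L=\mathbb E_0[\psi-\ln(1+\psi)]$$
are both comparable to $v$, with constants depending only on $\beta$.

(a) Fix $\lambda_0\ge1$. Implied constants below depend only on $\beta$ and $\lambda_0$. The hypothesis says that $\mathbb E_0|\psi(X,y)|\le\tau$ for all $y$, so $v=O(\tau)$.

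For $0\le\lambda\le\lambda_0$, define $U$ on the alphabet of $Y$ by
$$P_{U|X}(u|x)=\frac{P_Y(u)e^{-\lambda\imath(x;u)}}{z(x)}=:P_Y(u)\big(1+\chi(x,u)\big),$$
where $z(x)$ normalizes. By Taylor's theorem,
$$z(x)=1+O(v_x),\qquad\chi(x,u)=O(|\psi(x,u)|+v_x).$$
Also, $1+\chi$ is bounded away from zero.

Let $D_\lambda=D(P_{XU}\|P_XP_Y)$. For any $S$ allowed in Proposition 2, expanding $D(S\|P_{XU})\ge0$ gives
$$\mathbb E_S[-\imath]\le-\mathbb E\,\imath(X;U)+\frac{\delta-D_\lambda}{\lambda}.\tag{6}$$
We choose $\lambda>0$ such that $D_\lambda<\delta$ and the last term of (6) is at most $I/\lambda_0$. If $D_{\lambda_0}<\delta$, take $\lambda=\lambda_0$. Otherwise, since $D_\lambda$ is continuous and $D_0=0$, take $\lambda$ slightly below the first solution of $D_\lambda=\delta$. In both cases $I(X;U)\le D_\lambda<\delta$, so Corollary 5 applies.

Given $X$, couple $U$ and $Y$ maximally. For every $y$,
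$$\mathbb P(Y=y\ne U)+\mathbb P(U=y\ne Y)=P_Y(y)\,\mathbb E_0|\psi(X,y)-\chi(X,y)|=O(\tau)P_Y(y).\tag{7}$$
Write $P_{X|U}(x|u)=P_X(x)(1+\xi(x,u))$. The function $\xi(\cdot,u)$ is obtained from $\chi(\cdot,u)$ by centering and a bounded rescaling, so $\mathbb E_0\xi(X,u)^2=O(v^u+v)$.

Every $Q$ in the definition of $G(U)$ satisfies $I_Q(X;Y|U)=D(Q\|P_{YU}P_{X|U})$. The Gibbs variational inequality, applied to $\imath(X;Y)-\imath(X;U)$, gives
$$G(U)\ge-\mathbb E\,\imath(X;U)-\ln\sum_{y,u}P_{YU}(y,u)\,\theta(y,u),$$
where
$$\begin{aligned}\theta(y,u)&=\mathbb E_0\Big[(1+\xi(X,u))\frac{1+\psi(X,y)}{1+\psi(X,u)}\Big]\\&=1+\mathbb E_0\Big[\frac{\xi(X,u)-\psi(X,u)}{1+\psi(X,u)}\big(\psi(X,y)-\psi(X,u)\big)\Big].\end{aligned}$$
The second equality uses that $\xi$ and $\psi$ have mean zero in $x$. Thus $\theta(y,y)=1$, and in general $\theta(y,u)=1+O(v^y+v^u+v)$. By (7), the sum inside the logarithm is $1+O(\tau v)$. Together with (6), this gives
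$$E(R)\ge E^\star(R)-I/\lambda_0-O(\tau v).$$
Since $E^\star(R)\ge L$, part (a) follows by choosing $\lambda_0$ large and then $\tau$ small.

(b) By (a), it suffices to evaluate $E^\star$. Now both $I$ and $L$ equal $\frac v2(1+O(\tau))$.

For $0\le\lambda\le1$, the coupling $S=P_XP_Y(1-\lambda\psi)$ satisfies
$$D(S\|P_XP_Y)=\lambda^2I(1+O(\tau)),\qquad\mathbb E_S[-\imath]=L+\lambda(I+L).$$
Taking $\lambda=(1-O(\tau))\sqrt{\delta/I}$ gives $E^\star(R)\ge\delta+I+2\sqrt{\delta I}-O(\tau I)$.

Conversely, take $\lambda=\sqrt{\delta/I}$. By the Gibbs inequality, every allowed $S$ satisfies
$$\lambda\,\mathbb E_S[-\imath]\le\delta+\ln\mathbb E_0(1+\psi)^{-\lambda}\le\delta+\lambda(1+\lambda)I(1+O(\tau)).$$
This gives $E^\star(R)\le\delta+I+2\sqrt{\delta I}+O(\tau I)$. ∎

## V. Large-Alphabet Symmetric Model

We finally consider a source with large mutual information per sample. Fix $0<p<1$, and let $X$ be uniform on $\{1,\dots,q\}$. Let $Y=X$ with probability $1-p$, and otherwise let $Y$ be uniform on the other symbols. Then
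$$I=\log q-h(p)-p\log(q-1),\qquad P_{XY}(x,y)\propto\gamma^{\mathbf 1\{x\ne y\}},\qquad\gamma:=\frac p{(q-1)(1-p)} .$$
Let $m_q$ be the positive root of
$$\frac{q-1-2p}{q-2}\,m_q^2-(1-2p)m_q-(1-p)=0,\tag{8}$$
and put
$$\Lambda_q:=2h(p)+2(1-p)\log m_q-\log(1+m_q)-\log\frac q{q-1}.$$
Let $m$ and $\Lambda$ be the limits of $m_q$ and $\Lambda_q$ as $q\to\infty$, and let
$$R_1:=(1-p-pm)\log q+2 .$$

For $a\ne b$, let $\nu_{ab}$ be the law with mass $p$ at $(a,b)$ and mass $\frac{1-p}{q-2}$ at each $(x,x)$ with $x\notin\{a,b\}$. The average of these laws over all $a\ne b$ is $P_{XY}$. The following lemma gives a single representation that is tight for all of them. It is proved in Appendix A.

**Lemma 8.** For all sufficiently large $q$, there is a representation with $R_\phi\le R_1$ and $-2\mathbb E\log c(\Omega)=I+\Lambda_q$. For every $a\ne b$, it satisfies (3) with equality on the support of $\nu_{ab}$, and
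$$\sum_\omega\nu_{ab}(\omega)\frac{\phi_\omega}{c(\omega)}=\phi_* .\tag{9}$$

**Theorem 9.** Fix $0<p<1$ and let $q$ be sufficiently large.

(a) $E(R)\le I-R+\Lambda_q$ for $R_1<R<I$.

(b) If $p<1/3$, then
$$E(R)=I-R+\Lambda_q\qquad\text{for }R_1<R<(1-2p)\log q-1 .$$
This interval has length $p(m-1)\log q-3$, and $m>1$.

(c) If $p\ge1/3$, then as $q\to\infty$,
$$\sup_{R_1<R<I}\big|E(R)-(I-R+\Lambda)\big|\to0 .$$

In these ranges, each further halving of the error probability costs one key bit, as in [1], but about $n\Lambda$ halvings are free. For example, when $p=1/2$ the exponent at capacity tends to $2-\log(1+\sqrt2)\approx0.728$.

*Proof.* Part (a) follows from Proposition 3 and Lemma 8.

(b) Let $U=(a,b)$ be a uniform pair of distinct symbols, and let $(X,Y)\sim\nu_{ab}$ given $U$. Then
$$I-I(X;U)=(1-p)\log(q-2)-p\log(q-1)\ge(1-2p)\log q-1 .$$
By Corollary 5, it suffices to show that $G(U)\ge\Lambda_q$.

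Condition on $U=(a,b)$, and write $\nu=\nu_{ab}$. A point in the support of $\nu$ is determined by either of its coordinates. So a coupling $Q$ of the two marginals of $\nu$ defines a coupling $\pi$ of $\nu$ with itself, with the same mutual information. Moreover,
$$I-\mathbb E_Q\imath=\big(1-p-Q(X=Y)\big)\log(1/\gamma)=-\mathbb E_\pi\log\kappa .$$
By Lemma 8, the measure
$$\pi^*(\omega,\omega')=\frac{\nu(\omega)\nu(\omega')\kappa(\omega,\omega')}{c(\omega)c(\omega')}$$
has total mass $\|\phi_*\|^2=1$. Hence
$$I_Q(X;Y)+I-\mathbb E_Q\imath=D(\pi\|\pi^*)-2\mathbb E_\nu\log c\ \ge\ -2\mathbb E_\nu\log c .$$
Averaging over $U$ gives $G(U)\ge\Lambda_q$. Finally, the limiting quadratic in (8) has the value $3p-1<0$ at $1$, so $m>1$.

(c) The test message in (b) costs about $p\log q$ key bits per sample, because it publishes symbols of Alice that Bob has already learned. We avoid this cost with two rounds, which locate almost all errors without conveying the symbols at those positions.

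Split the alphabet into $N=\lceil\sqrt q\rceil$ classes whose sizes differ by at most one. Let $C_1$ be the class of $X$. Let $C_2=Y$ if $Y$ lies in that class, and $C_2=*$ otherwise. Given $C_1$ and $C_2=*$, the symbols $X$ and $Y$ are independent, with $X$ uniform inside the class and $Y$ uniform outside it. In all other cases $C$ determines $Y$. So $X$ and $Y$ are independent given $C$. Also $\bar p:=\mathbb P(C_2=*)\in[p-p/N,\,p]$.

Let $U_A$ and $U_B$ be sets containing one uniformly chosen symbol from each class, drawn independently. When $C_2=*$, Alice replaces the symbol from her own class by $X$, and Bob replaces the symbol from his own class by $Y$.

Then $U_A$ is uniform and independent of $(Y,C)$, and $U_B$ is uniform and independent of $(X,C,U_A)$. Thus $I(C;U)=0$, and
$$\mathbb P(Y\in U_A),\ \mathbb P(X\in U_B)\ \le\ \theta:=1/\lfloor q/N\rfloor .$$

Let $Z_A$ and $Z_B$ indicate that $C_2=*$ in the respective views. Every $Q$ in the definition of $\Delta_j$ satisfies
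$$Q(Z_A=1)=Q(Z_B=1)=\bar p,\qquad Q(X=Y,Z_A=1)\le\theta,\qquad Q(X=Y,Z_B=1)\le\theta.\tag{10}$$
For instance, $X=Y$ and $Z_A=1$ together force $Y\in U_A$.

*Errors starting in round 1.* Let $F=\mathbf 1\{X=Y,\ Z_A=Z_B=0\}$ and $s=Q(F=0)\ge\bar p$. We have $I_Q(A;B|U)=D(Q\|Q^0)$, where $Q^0=P_UP_{A|U}P_{B|U}$. Under $Q^0$, the flags $Z_A,Z_B$ are independent. Since $\mathbb P(X=x,C_2\ne*\mid U)\le(1-p+p/N)/q$, we also have
$$Q^0(F=1)\le(1+o(1))(1-\bar p)^2/q .$$
Data processing to $(Z_A,Z_B,F)$ therefore gives
$$\begin{aligned}I_Q(A;B|U)&\ge(1-s)\log q+2h(\bar p)-H_Q(Z_A,Z_B,F)-o(1)\\&\ge(1-s)\log q+2h(\bar p)-h(s)-2s\,h(\bar p/s)-o(1).\end{aligned}$$
By (10), $Q(X=Y)\le1-s+2\theta$. Since $\theta\log q\to0$,
$$\mathbb E_Q\imath\le(1-s)\log\big(q(1-p)\big)+s\log p+o(1).$$
The error terms are uniform in $Q$. Using (4) and $\bar p\to p$,
$$\Delta_1\ge2h(p)+\min_{p\le s\le1}\big\{d(s\|p)-2s\,h(p/s)\big\}-o(1)=\Lambda-o(1).$$
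The last equality is shown in Appendix B.

*Errors starting in round 2.* Let $Z=\mathbf 1\{X\ne Y\}$. Under $P^{(2)}$, the event $\{Z=1,Z_B=0\}$ has probability at most $1/N$. Let $\xi$ be its probability under $Q$. Then $D(Q\|P^{(2)})\ge\xi\log N-1$. So either the divergence is at least $1\ge h(p)$, or $\xi\le2/\log N$.

In the latter case, $Q(Z=1)\le\bar p+\xi$, and (10) gives $Q(Z\ne Z_A)\le\xi+2\theta=o(1)$. Under $P^{(2)}$, the flag $Z_A$ is generated from $X$ alone, and $Z$ is independent of $X$. So $Z$ and $Z_A$ are independent under $P^{(2)}$. By data processing and Fano's inequality,
$$D(Q\|P^{(2)})\ge I_Q(Z;Z_A)\ge h(p)-o(1).$$
Thus $\Delta_2\ge h(p)-o(1)$.

Appendix B shows that $h(p)\ge\Lambda$ when $p\ge1/3$. Theorem 4 now gives $E(R)\ge I-R+\Lambda-o(1)$ for all $R<I$. Together with (a), this proves (c). ∎

## VI. Conclusion

We showed that randomly-stopped keys from finite memoryless sources can be verified with exponentially small error at no cost in rate. We matched the resulting exponents with converse bounds for unrestricted interaction. The match is asymptotic at all rates for weakly correlated sources. For symmetric sources on large alphabets, it is exact on an interval of rates when $p<1/3$, and asymptotic up to capacity when $p\ge1/3$.

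We have not determined $E(R)$ for a general fixed source. For the binary symmetric source with crossover probability $p<1/2$, Corollary 5 and Proposition 2 place the exponent at capacity between $2pL$ and $L$. Its exact value remains open.

## Appendix A: Proof of Lemma 8

Let $\mathcal V=\{0,1,\dots,q\}$, with standard basis $e_0,\dots,e_q$. Let
$$t=\frac{m_q}{(q-2)\sqrt\gamma}=\Theta(q^{-1/2}).$$
For each symbol $x$ and each pair $a\ne b$, define
$$\phi_{xx}=\sqrt\gamma\,e_0+\sqrt{1-\gamma}\,e_x,$$
$$\phi_{ab}=(1-z)e_0+z\sqrt{\frac\gamma{1-\gamma}}\sum_{x=1}^qe_x+t\sqrt{1-\gamma}\,(e_a+e_b).$$
We have
$$\|\phi_{ab}\|^2-1=-2z+z^2\Big(1+\frac{q\gamma}{1-\gamma}\Big)+4zt\sqrt\gamma+2t^2(1-\gamma).$$
This is positive at $z=0$, and equals $-2t^2+O(q^{-2})<0$ at $z=2t^2$. Choose $z\in(0,2t^2)$ so that it vanishes. For large $q$, all the vectors are then nonnegative unit vectors.

There are only two cases in which $\kappa<1$, and in both the inner product equals $\kappa$:
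$$\langle\phi_{xx},\phi_{yy}\rangle=\gamma\quad(x\ne y),\qquad\langle\phi_{xx},\phi_{ab}\rangle=\sqrt\gamma\quad(x\notin\{a,b\}).$$
Hence (3) holds, with equality on the support of each $\nu_{ab}$.

The vector
$$w:=\phi_{ab}+t\sum_{x\notin\{a,b\}}\phi_{xx}$$
has positive entries and does not depend on $(a,b)$. We have $\langle w,\phi_{ab}\rangle=1+m_q$. By (8),
$$(q-2)\,t\,\langle w,\phi_{xx}\rangle=m_q+\frac{q-1-2p}{p(q-2)}m_q^2=\frac{(1-p)(1+m_q)}p .$$
Adding these two identities gives $\|w\|^2=(1+m_q)/p$. With $\phi_*=w/\|w\|$, we obtain
$$c(a,b)^2=p(1+m_q),\qquad c(x,x)^2=\frac{(1-p)(1+m_q)}{(q-1)m_q^2},$$
and therefore $-2\mathbb E\log c(\Omega)=I+\Lambda_q$. The same identities give
$$\frac p{c(a,b)}=\frac1{\|w\|},\qquad\frac{1-p}{(q-2)c(x,x)}=\frac t{\|w\|},$$
which is (9).

By (9), the output $V$ of the channel $T$ with input $\Omega$ has law $T_*$. Hence
$$R_\phi=I(\Omega;V)\le H(V)\le1+(1-T_*(0))\log q .$$
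Since $T_*(0)=p(1+m_q-z)^2/(1+m_q)=p(1+m)+O(1/q)$, we have $R_\phi\le R_1$ for large $q$. ∎

## Appendix B: Properties of $\Lambda$

The function $g(s)=d(s\|p)-2s\,h(p/s)$ is convex on $[p,1]$. Its derivative vanishes when $(1-p)(s-p)^2=ps(1-s)$. Since $m^2=(1-2p)m+1-p$, this holds at $s=p(1+m)$, where $1-s=(1-p)m^2/(1+m)$. Substituting gives
$$\min g=2(1-p)\log m-\log(1+m).$$
Thus $\Lambda=2h(p)+\min g$.

For $p\ge1/2$, taking $s=1$ gives
$$\Lambda-h(p)\le(1-p)\log\frac{1-p}p\le0 .$$
For $1/3\le p\le1/2$, taking $s=2p$ gives
$$\Lambda-h(p)\le h(p)-2p+(1-2p)\log\frac{1-2p}{1-p}.$$
The right side equals $h(1/3)-1<0$ at $p=1/3$, and $0$ at $p=1/2$. Its second derivative is a positive multiple of
$$\frac1{(1-2p)(1-p)^2}-\frac1{p(1-p)},$$
which is positive on $[1/3,1/2)$. So the right side is nonpositive on this interval, and $\Lambda\le h(p)$ for all $p\ge1/3$. ∎
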